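# Decomposing a Fuzzy-Transition System into Two Parallel Components over Given Alphabets Is Undecidable

Claude

*Autonomous unpublished manuscript*

*Abstract*—In the parallel composition of fuzzy-transition systems, a label is performed by exactly those components that currently enable it. This operator is non-expansive for the behavioral distance of Cao *et al.*, so a system can be verified part by part once its specification has been split into parts. We show that no algorithm can tell whether such a splitting exists. For two fixed overlapping alphabets, it is undecidable whether a finite specification is equivalent to the composition of two systems over these alphabets. This holds for every equivalence between bisimilarity and trace equivalence, already for specifications with degrees in $\{0,1\}$. It is also undecidable whether the least behavioral distance from the specification to such a composition is 0 or 1. For an architecture without redundant sites, we prove that this least distance is computable for all alphabets on the architecture if and only if no two sites share a channel. The least distance is also computable when only one component is unknown, and when the specification is non-branching.

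## I. INTRODUCTION

A basic reason for studying behavioral equivalences and distances is modular design. A large system is specified as a whole, but it is built and checked in parts. For fuzzy-transition systems (FTSs), Cao, Wang, Sun, and Chen [1] introduced a behavioral distance $d_f$ that vanishes exactly on bisimilar states, and proved that their parallel composition satisfies

$$d_f(X|Y,\;X'|Y')\le d_f(X,X')\vee d_f(Y,Y').\tag{1}$$

Chen, Han, and Cao [2] later showed that $d_f$ is computable in polynomial time. In this composition, all components that enable a label perform it together, and the others stay where they are. The same rule governs the orthogonal regions of a statechart [3], and it is the broadcast case of Heymann's prioritized synchronization [4].

Inequality (1) applies once the specification has the form $X'|Y'$. A designer usually starts from a global specification $T$ and from the sets of labels available to the components. The preceding step is therefore to find components over these alphabets whose composition is equal, or as close as possible, to $T$. This paper determines when that step can be automated.

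Our main result is that it cannot be automated for two components. From an input of a Turing machine we construct a finite specification $T$ over two fixed alphabets. If the machine rejects, $T$ is bisimilar to a composition of two finite components. If it accepts, no composition has even the same traces as $T$, and every composition is at behavioral distance 1 from $T$. The problem is thus undecidable throughout the linear time–branching time spectrum [5], from bisimilarity to trace equivalence, and the least value of $d_f$ cannot be approximated with additive error below $1/2$. The specifications are crisp, so the result also holds for ordinary labeled transition systems.

We then locate the boundary of this phenomenon. After redundant sites are removed, it occurs in every architecture in which two sites share a channel. The least value of $d_f$ is computable in all other architectures. It is also computable if only one component is unknown, or if the specification does not branch.

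The closest earlier work concerns the synchronized product, in which a component blocks any label of its alphabet that it does not enable. Castellani, Mukund, and Thiagarajan [6] solved the decomposition problem for that operator up to isomorphism and, for deterministic implementations, up to bisimilarity; see also [7]–[9]. Up to trace equivalence, the problem for products is decidable for any number of components, since it suffices to compare the specification with the product of its projections [7]. The disjunctive architecture of decentralized control is decidable as well [10]. There a supervisor still observes an event that it does not enable, whereas a component of a parallel composition does not. We know of no earlier undecidability result for decomposition under the operator of [1].

Undecidability caused by agents with incomparable observations goes back to Pnueli and Rosner [11]. It appears in decentralized observation [12] and, recently, in decentralized decision making with general fusion rules [13]. Our reduction starts from a problem of this kind, built on the configuration graph of a reversible machine as in [14], with reversibility obtained by Bennett's method [15]. In [11]–[13], the limited observations are part of the problem statement. In our setting both components may use every letter that describes the computation. The new work is to design a specification whose traces alone force a component to ignore some letters, and force exactly one of the two components to take on a certain task. Our positive results adapt known ideas from equation solving [16], [17] and from dynamic observers [18].

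Section II recalls FTSs and their behavioral distance. Section III proves undecidability for two components, and Section IV classifies all architectures. Section V treats the two further computable cases, and Section VI concludes. The longer proofs are in Appendix A.

## II. FUZZY-TRANSITION SYSTEMS

A fuzzy subset of a finite set $S$ is a function $\mu:S\to[0,1]$. We write $\vee$ and $\wedge$ for maximum and minimum, and $\mu(C)$ for $\vee_{s\in C}\mu(s)$. The *height* of $\mu$ is $\mu(S)$. The fuzzy set with degree $v$ at $s$ and 0 elsewhere is written $v/s$, and $\hat s$ stands for $1/s$.

*Definition 1:* An *FTS* is a tuple $(S,A,\delta,s_0)$, where $S$ and $A$ are finite sets of states and labels, $s_0\in S$ is the initial state, and each $\delta(s,a)$ is a finite set of nonempty fuzzy subsets of $S$. The state $s$ *enables* $a$ if $\delta(s,a)\ne\emptyset$. The FTS is *over* $B\subseteq A$ if its states enable only labels in $B$.

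Degrees given to an algorithm are rational. A word $a_1\cdots a_n$ is a *trace* of $s_0$, and of the FTS, if there are states $s_i$ and fuzzy sets $\mu_i\in\delta(s_{i-1},a_i)$ with $\mu_i(s_i)>0$ for $1\le i\le n$.

An FTS is *crisp* if every $\delta(s,a)$ has at most one member and all degrees are 0 or 1. A crisp FTS is just a labeled transition system, the member of $\delta(s,a)$ being the set of $a$-successors of $s$. In that case we write $s\xrightarrow{a}s'$.

*Definition 2 ([1]):* The *parallel composition* $X_1|\cdots|X_k$ has the tuples $(x_1,\dots,x_k)$ of component states as its states, and starts in the tuple of initial states. A tuple enables $a$ if some $x_i$ does. Its $a$-transitions are then the fuzzy sets

$$(y_1,\dots,y_k)\mapsto\mu_1(y_1)\wedge\cdots\wedge\mu_k(y_k),$$

where $\mu_i\in\delta_i(x_i,a)$ if $x_i$ enables $a$, and $\mu_i=\hat x_i$ otherwise.

This operator is associative and commutative up to isomorphism, and it preserves crispness.

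We next recall the distance of [1]. Let $d$ be a $[0,1]$-valued pseudo-ultrametric on $S$. If $\mu$ and $\eta$ have different heights, put $\hat d(\mu,\eta)=1$. Otherwise let $\hat d(\mu,\eta)$ be the minimum of $\vee_{s,t}(d(s,t)\wedge x_{st})$ over all nonnegative $(x_{st})$ with $\vee_tx_{st}=\mu(s)$ and $\vee_sx_{st}=\eta(t)$. Set

$$\Delta(d)(s,t)=\vee_{a\in A}H_{\hat d}(\delta(s,a),\delta(t,a)),$$

where $H_{\hat d}$ is the Hausdorff distance, taken to be 1 if exactly one of its arguments is empty and 0 if both are.

The *behavioral distance* $d_f$ is the pointwise least pseudo-ultrametric with $\Delta(d)\le d$, and it is a fixed point of $\Delta$ [1, Theorem 2]. It satisfies (1) [1, Theorem 5]. The distance between two FTSs is the distance between their initial states in the disjoint union.

It is convenient to describe the thresholds of $d_f$ by relations.

*Definition 3:* Let $0\le\lambda<1$ and let $R$ be an equivalence relation on $S$. Two fuzzy sets $\mu,\eta$ *match* if they have the same height and $\mu(C)\vee\lambda=\eta(C)\vee\lambda$ for all $C\in S/R$. We call $R$ a *$\lambda$-bisimulation* if, for all $(s,t)\in R$ and $a\in A$, every member of $\delta(s,a)$ matches a member of $\delta(t,a)$.

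*Lemma 1:* For $0\le\lambda<1$, the relation $\{(s,t):d_f(s,t)\le\lambda\}$ is the greatest $\lambda$-bisimulation.

*Proof:* See Appendix A. ∎

The greatest 0-bisimulation is *bisimilarity*, written $\sim$. On crisp FTSs it is ordinary strong bisimilarity.

## III. UNDECIDABILITY FOR TWO COMPONENTS

This section states the problem, prepares the two ingredients of the reduction, and then constructs the specification.

### A. The Decomposition Problem

*Definition 4:* Let $A=A_1\cup\cdots\cup A_k$. An *implementation* is a composition $X_1|\cdots|X_k$ in which $X_i$ is an FTS over $A_i$. The *decomposition error* $e(T)$ of an FTS $T$ over $A$ is the infimum of $d_f(X_1|\cdots|X_k,T)$ over all implementations.

The projections of $T$, which solve the trace problem for products, are of no direct help here.

*Example 1:* Let $A_1=\{p,a\}$ and $A_2=\{r,a\}$. Let $X$ perform $pa$ and stop, let $Y$ perform $ra$ and stop, and put $T=X|Y$. Then $para$ and $pra$ are traces of $T$, but $praa$ and $a$ are not. The trace $ra$ projects to $a$ on $A_1$. A component that can perform this projection would make $a$ a trace of the composition.

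For a crisp specification, fuzzy components offer no advantage.

*Lemma 2:* Let $T$ be crisp and let $X_1|\cdots|X_k$ be an implementation.

(1) If it has the same traces as $T$, so does an implementation with crisp components on the same state sets.

(2) If its distance from $T$ is less than 1, then an implementation with crisp components on the same state sets is bisimilar to $T$.

*Proof:* See Appendix A. ∎

### B. A Graph of Computations

Fix a deterministic Turing machine for which no decidable set contains all inputs on which it halts and rejects, and no input on which it halts and accepts. Such a machine exists because there are recursively inseparable recursively enumerable sets [19]. We assume that its initial state is not halting.

Write configurations as words with end markers and one state symbol. A step then applies one of finitely many rules $\rho=(\ell_\rho\to r_\rho)$, each side of which contains exactly one state symbol. At most one rule applies to a configuration, and none applies to a halting one.

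Let $\Gamma_1$ consist of the symbols of configurations and of one new letter $\rho$ for each rule. Let $\Gamma_2=\{\bar\gamma:\gamma\in\Gamma_1\}$ be a disjoint copy, and put $\Gamma=\Gamma_1\cup\Gamma_2$. For $w\in\Gamma^*$, let $w_j$ be its projection on $\Gamma_j$. With $D=\{\gamma\bar\gamma:\gamma\in\Gamma_1\}$, define the regular language

$$L=D^+\cup\bigcup_\rho\bar\rho\,D^*\,\ell_\rho\,\bar r_\rho\,D^*.$$

Consider the undirected graph whose vertices are the pairs $(j,u)$ with $j\in\{1,2\}$ and $u\in\Gamma_j^*$. Each $w\in L$ is an edge with *endpoints* $(1,w_1)$ and $(2,w_2)$. A word of $D^+$ that contains the accepting state symbol is called *final*. The other words of $L$ are called *links*.

Let $u_0\in\Gamma_1^*$ be the initial configuration for a given input. The words of $L\cup\{u_0\}$ are called *marked*. Note that $u_0\notin L$, and that there is a number $N$ such that no marked word contains $N$ consecutive copies of one letter.

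*Lemma 3:*

(1) If the machine rejects, the connected component of $(1,u_0)$ is finite and contains neither $(2,\varepsilon)$ nor an endpoint of a final word.

(2) If the machine accepts, a path of links leads from $(1,u_0)$ to an endpoint of a final word.

*Proof:* See Appendix A. ∎

### C. An Exclusive Choice

Take four *ending labels* $\alpha,\beta,\alpha',\beta'$. We identify a word with the state that performs this word and stops, and we define two sets of states:

$$\mathrm{Own}=\{\alpha\alpha',\ \beta\beta'\},\qquad\mathrm{Pass}=\{\alpha,\ \beta\}.$$

Let Mask be a state with self-loops on $\alpha'$ and $\beta'$ and no other transition. It conceals the difference between the two sets:

$$\alpha\alpha'|\mathrm{Mask}\sim\alpha|\mathrm{Mask},\qquad\beta\beta'|\mathrm{Mask}\sim\beta|\mathrm{Mask}.\tag{2}$$

For sets $\mathcal X,\mathcal Y$ of states of crisp systems, let $E(\mathcal X,\mathcal Y)$ be the set of words over the ending labels that are traces of some $x|y$ with $x\in\mathcal X$ and $y\in\mathcal Y$. Put

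$$E_0=E(\mathrm{Pass},\mathrm{Pass}),\qquad E_1=E(\mathrm{Own},\mathrm{Pass}).$$

By commutativity, $E_1$ does not reveal which component holds Own. Nevertheless, it forces the components to take different roles.

*Definition 5:* A state is an *$\alpha$-offer* if it has the trace $\alpha\alpha'$ and does not enable $\beta$. It is a *$\beta$-offer* if it has the trace $\beta\beta'$ and does not enable $\alpha$. An *offer* is a state of either kind.

*Lemma 4:* Suppose that no state in $\mathcal X$ or $\mathcal Y$ has a trace containing both $\alpha$ and $\beta$.

(1) If $E(\mathcal X,\mathcal Y)=E_0$, neither set contains an offer.

(2) If $E(\mathcal X,\mathcal Y)=E_1$, exactly one of the two sets contains an offer.

*Proof:* See Appendix A. ∎

### D. The Specification

Take new labels $q,p_1,p_2,o,c$, and fix the alphabets

$$A_1=A_0\cup\{p_1,p_2\},\qquad A_2=A_0\cup\{o,c\},\tag{3}$$

where $A_0=\Gamma\cup\{q,\alpha,\beta,\alpha',\beta'\}$. They do not depend on the input of the machine.

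The first component uses $p_j$ to announce that it will read only $\Gamma_j$. The second component reads all of $\Gamma$, certifies a marked word by $c$, and can be switched off at the start by $o$. The label $q$ starts the exclusive choice.

*Definition 6:* Let $\Omega$ be a finite set of vertices. Besides the states of Section III-C, the crisp system $X_\Omega$ has the initial state $\iota$, a state $\kappa$, and the vertices $(j,u)$. Its transitions are as follows.

- $\iota\xrightarrow{p_j}(j,\varepsilon)$ for $j=1,2$.
- Both $\iota$ and $\kappa$ go to $\kappa$ on every $\gamma\in\Gamma$, and to Mask on $q$.
- $(j,u)\xrightarrow{\gamma}(j,u\gamma)$ for $\gamma\in\Gamma_j$.
- The set of $q$-successors of $(j,u)$ is Own if $(j,u)\in\Omega$, and Pass otherwise.

Besides the states of Section III-C, the crisp system $Y_\Omega$ has a state $\langle w\rangle$ for each $w\in\Gamma^*$, a state $\langle wc\rangle$ for each marked $w$, and a state $\bot$. It starts in $\langle\varepsilon\rangle$, and its transitions are as follows.

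- $\langle\varepsilon\rangle\xrightarrow{o}\mathrm{Mask}$.
- $\langle w\rangle\xrightarrow{\gamma}\langle w\gamma\rangle$ for $\gamma\in\Gamma$, and $\langle w\rangle\xrightarrow{c}\langle wc\rangle$ if $w$ is marked.
- Both $\langle wc\rangle$ and $\bot$ go to $\bot$ on every $\gamma\in\Gamma$.
- Both $\langle w\rangle$ and $\bot$ go to Mask on $q$.
- The set of $q$-successors of $\langle wc\rangle$ is Own if $w$ is a link and $(1,w_1)\notin\Omega$, and Pass otherwise.

The specification $T$ is $X_\emptyset|Y_\emptyset$ with one change: the set of $q$-successors of the state $((1,u_0),\langle u_0c\rangle)$ is $\mathrm{Own}\times\mathrm{Pass}$ instead of $\mathrm{Pass}\times\mathrm{Pass}$.

*Remark 1:* Words serve as states only for ease of description. Every condition on a word in Definition 6 is regular, including $w=\varepsilon$ and $w=u_0$. Replacing words by the states of finite automata that test these conditions gives finite systems bisimilar to those described. In particular, a finite $T$ is computable from the input of the machine.

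The next two lemmas establish the two directions of the reduction. The second allows sets of initial states, as will be needed in Section IV. The traces of $X|Y$ are then those of all pairs of initial states.

*Lemma 5:* If the machine rejects and $\Omega$ is the connected component of $(1,u_0)$, then $X_\Omega|Y_\Omega\sim T$.

*Proof:* See Appendix A. ∎

*Lemma 6:* Suppose that the machine accepts. Let $X$ and $Y$ be labeled transition systems over $A_1$ and $A_2$, possibly infinite and with nonempty sets of initial states. Then $X|Y$ and $T$ have different sets of traces.

*Proof:* See Appendix A. ∎

We can now state the main theorem.

*Theorem 1:* Fix the two alphabets (3), and consider crisp specifications $T$.

(1) Let $\approx$ be any relation on FTSs that is implied by bisimilarity and implies equality of trace sets. It is undecidable whether $X|Y\approx T$ for some implementation $X|Y$.

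(2) No algorithm distinguishes $e(T)=0$ from $e(T)=1$.

*Proof:* Let $T$ be as in Definition 6. If the machine rejects, Lemma 5 gives an implementation bisimilar to $T$. If it accepts, Lemmas 2 and 6 show that no implementation has the traces of $T$ and that $e(T)=1$. An algorithm for either task would therefore separate the rejected inputs from the accepted ones. ∎

By Lemma 6, allowing infinite crisp components does not make the problem in (1) decidable. Finite components, when they exist, may have to be extremely large.

*Corollary 1:* For the alphabets (3), no computable function of $T$ bounds the number of states of a smallest implementation bisimilar to a crisp $T$, whenever one exists. The same holds for trace equivalence.

*Proof:* By Lemma 2, such a bound would leave finitely many crisp implementations to test, contrary to Theorem 1. ∎

## IV. ARCHITECTURES

We now allow any number of components and ask which patterns of shared labels cause undecidability.

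*Definition 7:* An *architecture* consists of a set $I=\{1,\dots,k\}$ of *sites* and a family of nonempty subsets of $I$, called *channels*. An *alphabet on the architecture* is a finite set of labels, each assigned to a channel. The set $A_i$ consists of the labels whose channel contains $i$. The architecture is *irredundant* if for all sites $i\ne j$ some channel contains $i$ but not $j$.

Irredundancy entails no loss of generality. If every channel containing $i$ also contains $j$, then $A_i\subseteq A_j$. Site $j$ can run $X_i|X_j$, and site $i$ can be deleted.

*Theorem 2:* Consider an irredundant architecture.

(1) If all channels are singletons, then $e(T)=d_f(T_1|\cdots|T_k,T)$ for every alphabet on the architecture and every $T$, where $T_i$ is $T$ with all labels outside $A_i$ disabled. In particular, $e(T)$ is computable.

(2) If some channel contains two sites, there is a fixed alphabet on the architecture for which both assertions of Theorem 1 hold, with implementations $X_1|\cdots|X_k$.

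*Proof:* See Appendix A. ∎

*Example 2:* Let $A_1=\{a\}$ and $A_2=\{b\}$. Let $T$ start in $t_0$, with $\delta(t_0,a)=\{0.3/t_1\}$, $\delta(t_0,b)=\{1/t_0\}$, and no other transition. After $a$, the composition $T_1|T_2$ still enables $b$, while $T$ does not. This discrepancy is reached with degree 0.3, and Theorem 2 gives $e(T)=0.3$.

## V. TWO COMPUTABLE CASES

The reduction uses two unknown components and a branching specification. For the behavioral distance, both features are necessary, however the alphabets overlap.

Suppose first that all components but one are given, and let $M$ be their composition.

*Theorem 3:* Let $M$ and $T$ be FTSs with $m$ and $n$ states, and let $B$ be a set of labels. The infimum of $d_f(M|X,T)$ over all FTSs $X$ over $B$ is computable. It is attained by an FTS with at most $2^{mn}$ states, each of whose degrees is 0, 1, or a degree of $M$ or $T$.

*Proof:* See Appendix A. ∎

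Next, call $T$ *non-branching* if every nonempty $\delta(t,a)$ has the form $\{v/t'\}$. We then write $\deg(t,a)=v$ and $t\cdot a=t'$.

Fix $\lambda<1$ and a site $i$. For a set $K$ of states of $T$, put

$$K\cdot a=\{t\cdot a:\ t\in K\text{ enables }a\text{ and }\deg(t,a)>\lambda\}.$$

We say that $K$ *permits* $a$ if $a\in A_i$ and every state of $K$ enables $a$. We call $K$ *closed* if $K\cdot a\subseteq K$ for every label $a$ that $K$ does not permit. The set of all states is closed, and so is any intersection of closed sets. Hence every $K$ has a least closed superset $\mathrm{cl}(K)$.

*Definition 8:* The FTS $Z_i^\lambda$ has the closed sets as its states and starts in $\mathrm{cl}(\{t_0\})$, where $t_0$ is the initial state of $T$. A nonempty state $K$ enables exactly the labels that it permits. Its only $a$-transition is $v/\mathrm{cl}(K\cdot a)$, where $v=\vee_{t\in K}\deg(t,a)$. The empty set enables nothing.

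*Theorem 4:* Let $T$ be non-branching and let the alphabets $A_1,\dots,A_k$ be arbitrary. Then

$$e(T)=\min_\lambda d_f(Z_1^\lambda|\cdots|Z_k^\lambda,\ T),$$

where $\lambda$ ranges over 0 and the degrees of $T$ below 1. In particular, $e(T)$ is attained and computable.

*Proof:* See Appendix A. ∎

*Remark 2:* The subset construction turns a crisp FTS into a non-branching one with the same traces. Hence, for non-branching specifications, decomposition up to trace equivalence remains undecidable, while decomposition up to bisimilarity is decidable.

## VI. CONCLUSION AND FUTURE WORK

We have shown that decomposability into two parallel components over given alphabets is undecidable for every equivalence between bisimilarity and trace equivalence, and that the least behavioral distance to an implementation cannot be approximated with additive error below $1/2$. Among irredundant architectures, only those without shared channels escape this result. The least distance is also computable for one unknown component and for non-branching specifications. Thus automatic modular design for this operator requires a restriction on the problem, and passing to another equivalence in this range does not help.

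Three questions remain. First, our gap between 0 and 1 is proved for $d_f$ only. Under a distance that tolerates additional transitions of small degree, a component can almost block a label by enabling it weakly, and our argument does not cover the resulting optimization problem. Second, we have not determined the exact complexity of the cases in Section V. Third, our alphabets are fixed but large, and it would be interesting to know how few shared labels suffice.

## APPENDIX A

*Proof of Lemma 1:* Let $d$ be a pseudo-ultrametric and put $R=\{(s,t):d(s,t)\le\lambda\}$. We claim that $\hat d(\mu,\eta)\le\lambda$ if and only if $\mu$ and $\eta$ match.

Suppose that $\hat d(\mu,\eta)\le\lambda$. Since $\lambda<1$, the heights agree. Let $(x_{st})$ be optimal. If $\mu(C)>\lambda$ is attained at $s\in C$, then $x_{st}=\mu(s)>\lambda$ for some $t$. This forces $d(s,t)\le\lambda$, so $t\in C$ and $\eta(C)\ge x_{st}=\mu(C)$. By symmetry, $\mu$ and $\eta$ match.

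Conversely, suppose that they match. Put $x_{st}=\mu(s)\wedge\eta(t)$ if $(s,t)\in R$, and $x_{st}=\mu(s)\wedge\eta(t)\wedge\lambda$ otherwise. If $\mu(s)>\lambda$, some $t$ in the class of $s$ has $\eta(t)\ge\mu(s)$. If $\mu(s)\le\lambda$, some $t\in S$ has this property, because the heights agree. In both cases $\vee_tx_{st}=\mu(s)$. The other marginal is symmetric, and the cost is at most $\lambda$. This proves the claim.

As $\Delta(d_f)=d_f$, the claim shows that the relation in the lemma is a $\lambda$-bisimulation. Now let $R$ be any $\lambda$-bisimulation. Let $d$ be 0 on the diagonal, $\lambda$ on the other pairs of $R$, and 1 elsewhere. This is a pseudo-ultrametric, and the claim gives $\Delta(d)\le d$. Hence $d_f\le d$. ∎

*Proof of Lemma 2:* For (1), let the $a$-successors of $x$ be the states $y$ with $\mu(y)>0$ for some $\mu\in\delta_i(x,a)$. This operation preserves traces and enabled labels, and it commutes with parallel composition.

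For (2), choose one member of each nonempty $\delta_i(x,a)$. Let the new $a$-successors of $x$ be the states at which this member attains its height. Let $\lambda<1$ be the distance in question, and suppose that a tuple $\mathbf x$ of the original composition and a state $t$ of $T$ satisfy $d_f(\mathbf x,t)\le\lambda$. By Lemma 1, they enable the same labels.

For such a label, the chosen members yield a transition $\mu$ of $\mathbf x$ that matches the unique transition $\eta$ of $t$. Thus $\mu$ and all its factors have height 1, and the new successors of $\mathbf x$ are exactly the tuples where $\mu$ equals 1. For every class $C$, we have $\mu(C)=1$ if and only if $\eta(C)=1$. The pairs $(\mathbf x,t)$ considered therefore form an ordinary bisimulation between the new composition and $T$. ∎

*Proof of Lemma 3:* Obtain $u_{i+1}$ from $u_i$ by applying the applicable rule $\rho$, if there is one, and prefixing the letter $\rho$. Thus $u_i$ is a list of rule names followed by the configuration after $i$ steps. It contains exactly one state symbol.

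The words of $D^+$ join $(1,u)$ to $(2,\bar u)$ for nonempty $u$. The other words of $L$ join $(1,x\ell_\rho y)$ to $(2,\overline{\rho xr_\rho y})$.

If $x\ell_\rho y=u_i$, determinism gives $\rho xr_\rho y=u_{i+1}$. If $\rho xr_\rho y=u_i$, then $i\ge1$, since $u_0$ contains no rule name. In that case the first letter determines $\rho$, and the position of the state symbol determines $x$ and $y$, so $x\ell_\rho y=u_{i-1}$.

The connected component of $(1,u_0)$ therefore consists of the vertices $(1,u_i)$ and $(2,\bar u_i)$. This proves (1). If the machine accepts after $n$ steps, the path

$$(1,u_0),\ (2,\bar u_1),\ (1,u_1),\ \dots,\ (1,u_{n-1}),\ (2,\bar u_n)$$

consists of links and ends at an endpoint of a final word. This proves (2). ∎

The next proofs use the following terminology for crisp systems. A *run* on $a_1\cdots a_n$ is a sequence of states $x_0,\dots,x_n$ that at each position $i$ either *moves*, meaning $x_{i-1}\xrightarrow{a_i}x_i$, or *waits*, meaning that $x_{i-1}$ does not enable $a_i$ and $x_i=x_{i-1}$. Runs start in an initial state unless another state is specified. Three facts are immediate from Definition 2.

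- A word is a trace of a composition if and only if the components have runs on it such that, at every position, at least one run moves.
- One may delete a letter at which a run waits, or insert a letter that its current state does not enable. The result is a run with the same moves and the same last state.
- Every run extends to every longer word. In particular, a trace of one component is a trace of the composition.

*Proof of Lemma 4:* In both cases $\mathcal X$ and $\mathcal Y$ are nonempty. Hence every trace over the ending labels of one of their states lies in $E(\mathcal X,\mathcal Y)$. Since $E_0$ contains neither $\alpha\alpha'$ nor $\beta\beta'$, assertion (1) follows.

For (2), note that $E_1$ contains $\beta\alpha\alpha'$ and $\alpha\beta\beta'$. It contains neither $\beta\alpha'$ nor $\alpha\beta'$, and none of its words contains both $\alpha'$ and $\beta'$.

Take runs from some $x\in\mathcal X$ and $y\in\mathcal Y$ that produce $\beta\alpha\alpha'$. Neither moves at both $\beta$ and $\alpha$. So one of them moves at $\beta$ and waits at $\alpha$, while the other waits at $\beta$ and moves at $\alpha$. The first cannot move at $\alpha'$, because $\beta\alpha'\notin E_1$. Hence the second does, and it starts at an $\alpha$-offer. Symmetrically, one of the two sets contains a $\beta$-offer.

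Suppose that one set contains an $\alpha$-offer $z$ and the other contains a $\beta$-offer $z'$. Let $z''$ be a $\beta$-successor of $z'$ that enables $\beta'$. It does not enable $\alpha$, by hypothesis, and it does not enable $\alpha'$, since $\beta\alpha'\notin E_1$. Thus $z'$ can perform $\beta$ while $z$ waits, then $z$ can perform $\alpha\alpha'$ while $z''$ waits, and finally $z''$ can perform $\beta'$. This gives $\beta\alpha\alpha'\beta'\in E_1$, a contradiction.

Now suppose, without loss of generality, that $\mathcal X$ contains an $\alpha$-offer. Then $\mathcal Y$ contains no $\beta$-offer. So $\mathcal X$ contains a $\beta$-offer, and $\mathcal Y$ contains no $\alpha$-offer either. ∎

*Proof of Lemma 5:* By Lemma 3, $\Omega$ is finite. Use the descriptions with words as states. Before $q$ occurs, $X_\Omega|Y_\Omega$ and $T$ have the same reachable states, and the same transitions on all labels other than $q$. It suffices to show that each of these states has, up to bisimilarity, the same set of $q$-successors in the two systems.

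If one of the components is in Mask or enters Mask on $q$, this follows from (2). Otherwise the state is $((j,u),\langle wc\rangle)$ for a marked word $w$. Since $p_j$ can occur only before the first letter of $\Gamma$, we have $u=w_j$. There are three cases.

- *The word $w$ is a link.* Both of its endpoints lie in $\Omega$, or neither does. Hence one of $X_\Omega,Y_\Omega$ moves to Own and the other to Pass. In $T$ the successors are $\mathrm{Pass}\times\mathrm{Own}$, which is the same up to commutativity.
- *The word $w$ is final.* Its endpoints lie outside $\Omega$, so the successors are $\mathrm{Pass}\times\mathrm{Pass}$ in both systems.
- *The word $w$ is $u_0$.* We have $(1,u_0)\in\Omega$ and $(2,\varepsilon)\notin\Omega$. In both systems the successors are $\mathrm{Own}\times\mathrm{Pass}$ for $j=1$, and $\mathrm{Pass}\times\mathrm{Pass}$ for $j=2$. ∎

*Proof of Lemma 6:* The following properties of the traces of $T$ can be read off from Definition 6.

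(F1) The words $p_1$, $p_2$, and $ow$ for all $w\in\Gamma^*$ are traces.

(F2) No trace beginning with $op_j$ contains a letter of $\Gamma_{3-j}$, or contains both $\alpha$ and $\beta$.

(F3) No trace without $p_1$ and $p_2$ contains both $\alpha$ and $\beta$.

(F4) If $w\in\Gamma^*$ and $wc$ is a trace, then $w$ is marked.

(F5) Let $w$ be marked. No ending label can directly follow $p_jwc$. The words $z$ over the ending labels for which $p_jwcqz$ is a trace form the set

$$F_j(w)=\begin{cases}E_1,&\text{if }w\text{ is a link or }(j,w)=(1,u_0),\\E_0,&\text{otherwise.}\end{cases}$$

Assume that $X|Y$ has the same traces as $T$. By (F1), each $p_j$ is enabled by some initial state of $X$, and $o$ is enabled by some initial state of $Y$.

*Step 1: Restrictions on each component.* By (F3), no trace of $Y$ contains both $\alpha$ and $\beta$. If $p_jz$ is a trace of $X$, then $op_jz$ is a trace of $X|Y$. By (F2), such a word $z$ contains no letter of $\Gamma_{3-j}$, and it does not contain both $\alpha$ and $\beta$.

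*Step 2: Every $w\in\Gamma^*$ is a trace of $X$.* Take runs that produce $ow$. The run of $Y$ moves at $o$ to a state $y$. If $y$ enabled some $\gamma\in\Gamma_{3-j}$, then $op_j\gamma$ would be a trace, contrary to (F2). As this holds for both $j$, the run of $Y$ waits throughout $w$. Hence the run of $X$ moves at every letter of $w$.

*Step 3: For $w\in\Gamma^*$, a run of $Y$ on $wc$ that moves at $c$ moves at every position.* Suppose that it waits at a letter of $w$. Replace this letter by $N$ copies of itself. The resulting word $w'$ is not marked, and $Y$ has a run on $w'c$ that moves at $c$. By Step 2, $X$ has a run that moves throughout $w'$. So $w'c$ is a trace, contrary to (F4).

*Step 4: The states after $q$.* For a vertex $(j,u)$, let $\mathcal X(j,u)$ be the set of last states of the runs of $X$ on $p_juq$ that move at $p_j$. For a marked word $w$, let $\mathcal Y(w)$ be the set of last states of the runs of $Y$ on $wcq$ that move at $c$. We claim that

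$$E(\mathcal X(j,w_j),\mathcal Y(w))=F_j(w).\tag{4}$$

Let $z\in F_j(w)$, and take runs that produce $p_jwcqz$. The run of $X$ moves at $p_j$. It waits at $c$ and, by Step 1, at all letters of $\Gamma_{3-j}$. The run of $Y$ waits at $p_j$ and moves at $c$. Their states after $q$ therefore lie in $\mathcal X(j,w_j)$ and $\mathcal Y(w)$, so $z$ belongs to the left-hand side of (4).

Conversely, let a word $z$ over the ending labels be a trace of $x|y$, where $x\in\mathcal X(j,w_j)$ and $y\in\mathcal Y(w)$. By inserting letters at which they wait, we turn the runs leading to $x$ and $y$ into runs on $p_jwcq$. For the letters of $\Gamma_{3-j}$, this is possible by Step 1. The first run moves at $p_j$, and by Step 3 the second moves throughout $wc$. If one of them moves at $q$, then $p_jwcqz$ is a trace, so $z\in F_j(w)$. If both wait at $q$, then $p_jwcz$ is a trace. By (F5), $z$ is then empty, and again $z\in F_j(w)$. This proves (4).

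*Step 5: Propagation along links.* Say that $X$ *owns* $(j,u)$ if $\mathcal X(j,u)$ contains an offer. By Step 1, Lemma 4 applies to all the sets in (4).

Since $F_2(u_0)=E_0$, the set $\mathcal Y(u_0)$ contains no offer. Since $F_1(u_0)=E_1$, it follows that $X$ owns $(1,u_0)$. For every link $w$,

$$X\text{ owns }(1,w_1)\iff\mathcal Y(w)\text{ contains no offer}\iff X\text{ owns }(2,w_2).$$

By Lemma 3, $X$ therefore owns an endpoint $(j,w_j)$ of a final word $w$. But $F_j(w)=E_0$ for such a word, which contradicts Lemma 4. ∎

*Proof of Theorem 2:* For (1), let an implementation $X_1|\cdots|X_k$ have distance $\lambda<1$ from $T$. By Lemma 1, disabling the labels outside $A_i$ in both systems does not increase their distance. Since the alphabets are disjoint, the reachable part of the restricted composition is a copy of $X_i$. Thus $d_f(X_i,T_i)\le\lambda$ for all $i$. Inequality (1) and the ultrametric inequality give $d_f(T_1|\cdots|T_k,T)\le\lambda$, as required.

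For (2), let a channel $C_0$ contain two sites $i\ne j$. By irredundancy, the only site in all channels containing $i$ is $i$, and likewise for $j$. Hence the channels that contain $i$ or $j$ have empty intersection. Among these channels, choose a minimal family $\mathcal D$ with $C_0\cap\bigcap\mathcal D=\emptyset$. Each of them meets $C_0$, so $\mathcal D$ has two distinct members $C_1$ and $C_2$. Put

$$\mathcal G=\{C_0\}\cup(\mathcal D\setminus\{C_1,C_2\}),\qquad J=\bigcap\mathcal G.$$

The sets $J\cap C_1$ and $J\cap C_2$ are disjoint, and by minimality both are nonempty.

Assign the labels of $A_0$ to $C_0$, the labels $p_1,p_2$ to $C_1$, and the labels $o,c$ to $C_2$. Call these labels *old*. Assign one new *guard label* to each channel in $\mathcal G$.

For a crisp system $U$ over old labels, let $U^+$ first perform every guard label once, in any order, and then behave as $U$. Its additional states are the proper subsets of the set of guard labels. We use the specification $T^+$, with $T$ as in Definition 6.

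If the machine rejects, place $X_\Omega^+$ at a site of $J\cap C_1$, place $Y_\Omega^+$ at a site of $J\cap C_2$, and let all other sites enable nothing. The two components perform the guard labels together. By Lemma 5, their composition is bisimilar to $T^+$.

Suppose that the machine accepts and that a crisp implementation has the traces of $T^+$. Every trace of a single component is then a trace of $T^+$. So a component can move on an old label only after it has moved on every guard label. In particular, sites outside $J$ never move on old labels.

Let $g$ be a word that lists the guard labels, and let $I_h$ be the set of last states of the runs of component $h$ on $g$. We claim that a word $w$ over old labels is a trace of $T$ if and only if it is a trace of some tuple in $\prod_hI_h$. The forward direction follows by considering $gw$. For the converse, we may assume that $w$ is nonempty. A component that moves on its first letter has moved throughout $g$. Hence $gw$ is a trace of the implementation, and $w$ is a trace of $T$.

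Compose the components at the sites of $J\setminus C_2$ into $X$, and those at the sites of $J\cap C_2$ into $Y$. Disable the guard labels, and take the products of the sets $I_h$ as the sets of initial states. Then $X$ never enables $o$ or $c$, and $Y$ never enables $p_1$ or $p_2$. By the claim, $X|Y$ has the traces of $T$, contrary to Lemma 6. Both assertions now follow from Lemma 2, as in the proof of Theorem 1. ∎

*Proof of Theorem 3:* Let $V$ consist of 0, 1, and the degrees of $M$ and $T$. Let $v_1$ be its least positive element. Suppose that $\lambda=d_f(M|X,T)<1$, and write $\equiv$ for the relation $d_f\le\lambda$. Define the *profile* of a state $x$ of $X$ by

$$\pi(x)=\{(s,t):(s,x)\equiv t\},$$

where $s$ and $t$ range over the states of $M$ and $T$. If $x$ has a transition of height below $v_1$, then so does every $(s,x)$, and the profile of $x$ is empty.

Construct an FTS $X'$ whose states are the profiles that occur, starting in the profile of the initial state of $X$. The empty profile enables nothing. For every other profile choose a representative $x$, and take the images of its transitions under $\pi$. Here the image of $\mu$ gives a profile $P$ the degree $\mu(\pi^{-1}(P))$.

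Define an equivalence relation $R$ on the states of $M|X'$ and $T$ as follows. Each $\equiv$-class $K$ of states of $T$ gives the class

$$K\cup\{(s,P):(s,t)\in P\text{ for some }t\in K\}.$$

All remaining states form singleton classes.

Let $(s,t)\in P$, and let $x$ represent $P$. The transitions of $(s,P)$ are exactly the images of those of $(s,x)$ under $(s',x')\mapsto(s',\pi(x'))$. This includes the labels that $x$ does not enable. The preimage of the class given by $K$ consists of the states of $M|X$ that are equivalent to the states of $K$. The preimage of a remaining singleton consists of states equivalent to no state of $T$, and on these a fuzzy set that matches a transition of $t$ is at most $\lambda$. Heights are preserved under images. Thus, whenever a transition of $(s,x)$ matches one of $t$ for $\equiv$, its image matches the same transition for $R$. Since matching is transitive and $R$ agrees with $\equiv$ on $T$, the relation $R$ is a $\lambda$-bisimulation. It relates the initial states.

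Finally, replace each degree $v$ of $X'$ by $\varphi(v)=\max\{v'\in V:v'\le v\}$. All heights in $X'$ are at least $v_1$, so no fuzzy set becomes empty. The map $\varphi$ fixes $V$ and commutes with finite maxima and minima. Hence $R$ is a $\varphi(\lambda)$-bisimulation after the replacement, and the distance is at most $\lambda$.

The infimum is therefore a minimum over the finitely many FTSs with at most $2^{mn}$ states and degrees in $V$. This is also true, trivially, if every $X$ gives distance 1. Each of these finitely many distances is computable [2]. ∎

*Proof of Theorem 4:* Suppose that $d_f(X_1|\cdots|X_k,T)\le\lambda<1$. We show that the same bound holds for $Z_1^\lambda|\cdots|Z_k^\lambda$. This suffices, because $Z_i^\lambda$ depends on $\lambda$ only through the set of degrees of $T$ that exceed $\lambda$.

Call a word $w$ *strong* if $T$ performs it by transitions of degree greater than $\lambda$, and let $t_w$ be the state reached. For each state $x$ of $X_i$ that enables $a$, choose one $a$-transition. Let $h_i(x,a)$ be its height, and let $x\cdot a$ be a state at which this height is attained. If $x$ does not enable $a$, put $x\cdot a=x$. Let $x_i^w$ be the state obtained from the initial state by applying the letters of $w$ in this way.

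By Lemma 1 and induction on $w$, the tuple $(x_1^w,\dots,x_k^w)$ is within distance $\lambda$ of $t_w$ for every strong $w$. Consequently, $t_w$ enables $a$ if and only if some $x_i^w$ does, and in that case

$$\deg(t_w,a)=\wedge\{h_i(x_i^w,a):x_i^w\text{ enables }a\}.\tag{5}$$

For a state $x$ of $X_i$, put $\Pi_i(x)=\{t_w:w\text{ is strong and }x_i^w=x\}$. Then $\Pi_i(x)\cdot a\subseteq\Pi_i(x\cdot a)$. If $x$ enables $a$, then $\Pi_i(x)$ permits $a$. These two facts show that $\Pi_i(x)$ is closed.

Let $K_i^w$ be the state of $Z_i^\lambda$ after $w$, where a label that is not enabled leaves the state unchanged. We claim that, for strong $w$,

$$t_w\in K_i^w\subseteq\Pi_i(x_i^w).\tag{6}$$

This holds for the empty word. Let $wa$ be strong. If $K_i^w$ permits $a$, then $K_i^{wa}=\mathrm{cl}(K_i^w\cdot a)$ contains $t_{wa}$ and lies in the closed set $\Pi_i(x_i^{wa})$. If it does not, then $\Pi_i(x_i^w)$ does not permit $a$ either. In that case $x_i^{wa}=x_i^w$ and $K_i^{wa}=K_i^w$, and $t_{wa}\in K_i^w$ because $K_i^w$ is closed. This proves (6).

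If $K_i^w$ enables $a$, then by (6) so does $t_w$, and the degree at $K_i^w$ is at least $\deg(t_w,a)$. If $x_i^w$ enables $a$, then so does $K_i^w$. In that case the degree at $K_i^w$ is at most $h_i(x_i^w,a)$, by (6) and by (5) applied to every strong word leading to $x_i^w$.

It follows that $(K_1^w,\dots,K_k^w)$ and $t_w$ enable the same labels with the same degrees. Both systems are non-branching, and a transition of degree greater than $\lambda$ leads to the corresponding pair of states for $wa$. The equivalence relation generated by these pairs is therefore a $\lambda$-bisimulation, and Lemma 1 completes the proof. ∎
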